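# Staggered Sampling Removes the Polynomial Assumption in Semi-global Periodic Event-triggered Output Regulation of Minimum-phase Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic event-triggered (PET) cooperative output regulation for smooth strict feedback followers and a leader with a known skew-symmetric matrix. The zero dynamics are assumed to have a smooth steady state and a proper Lyapunov function with quadratic decay. Zheng, Shi and Zhang solved this problem semi-globally for polynomial steady states. We remove the polynomial assumption by staggering the sampling instants. Exact regulation is achieved with every sufficiently short periodic schedule whose period is nonresonant with the leader and which has a sampling instant at an irrational fraction of the period. Two samples per period suffice. Both conditions are sharp: for one smooth second-order follower, no controller works if either fails. In particular, every uniform sampling period fails for that follower. When the model is known up to its parameters, the error decays exponentially in the polynomial case, and faster than every power of time under a Diophantine condition. No prescribed rate faster than all powers can be guaranteed, uniformly in the parameters, for every smooth follower.

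## I. Introduction

In output regulation, a plant must track references and reject disturbances generated by an exosystem. Classical nonlinear designs assume that the steady-state input is a polynomial in the exosystem state, so that a linear internal model reproduces it [2]. Byrnes and Isidori [3] replaced this assumption by a nonlinear differential relation. Marconi, Praly and Isidori [4] showed that no such relation is needed when the error is measured continuously. Distributed observers [5] carry the theory over to multi-agent systems.

In a networked implementation, the error is available only at discrete instants. PET control [6] tests the transmission conditions on a periodic schedule, which rules out Zeno behavior and continuous monitoring.

The closest work is that of Zheng, Shi and Zhang [1]. Their Theorem 3 gives exact semi-global PET regulation of strict feedback followers with polynomial steady states. Input delays were treated later in [7]. For a single plant, Liu and Huang [8] obtained exact sampled-data regulation for constant exogenous signals and practical regulation for time-varying ones. The papers [9], [10] emulate continuous-time regulators under fast sampling. *To our knowledge, exact regulation from sampled outputs has not been obtained for arbitrary smooth steady states.*

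Three difficulties arise.

1) A smooth steady-state input can have infinitely many harmonics above any Nyquist frequency.

2) These harmonics can alias with uncertain modes of the plant. The error then vanishes at the samples and oscillates between them. For linear systems such ripple is removed by a continuous-time internal model [11], but here no finite linear model is available.

3) The steady-state input must be learned in closed loop from event-triggered data, and the errors caused by learning must also vanish.

Our contributions are the following.

- We solve the problem under the assumptions of [1] without the polynomial one, using a staggered periodic schedule (Theorem 2). The main tool bounds the feedforward mismatch in terms of the sampled errors (Proposition 2). We also obtain convergence rates.
- We show that the conditions on the schedule and the general rate are sharp (Theorem 4). Consequently, no result that applies to all sufficiently fast schedules, as emulation results do, can give exact regulation for every smooth follower.

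Several ingredients are borrowed. The distributed observer and the triggering rules come from [1], and saturated high gain observer feedback comes from [12]. Selecting among candidate controllers is the idea of supervisory control [13]. Kreisselmeier [14] used nonuniform periodic sampling to preserve the observability of linear systems.

Section II states the problem. Sections III and IV treat the distributed observer and the controller. Section V gives an example and Section VI concludes. The Appendix contains the proofs.

*Notations.* The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the Euclidean distance. For $F:\mathbb T^d\to\mathbb R$, $\|F\|_\infty$ is the supremum norm and $\operatorname{Lip}F$ the Lipschitz constant. A set is $\varrho$-dense if every point is within $\varrho$ of it, and $\varepsilon$-separated if its points are more than $\varepsilon$ apart. The function $\operatorname{sat}_R$ is the projection onto $[-R,R]$. The letter $C$ denotes positive constants that may change from line to line.

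## II. Problem formulation and preliminaries

### A. Problem formulation

The leader is
$$\dot\nu=A\nu,\qquad y_0=q_0(\nu),\tag{1}$$
where $\nu$ evolves in a known compact invariant set $\mathbb V\subset\mathbb R^{n_\nu}$. Follower $i\in\{1,\dots,N\}$ is
$$\begin{aligned}
\dot z_i&=f_{i0}(z_i,x_{i1},\nu,w),\\
\dot x_{ij}&=f_{ij}(z_i,x_{i1},\dots,x_{ij},\nu,w)+b_{ij}(w)x_{i,j+1},\quad j=1,\dots,n,
\end{aligned}\tag{2}$$
with input $u_i=x_{i,n+1}$, output $y_i=x_{i1}$ and error $e_i=y_i-y_0$. The unknown parameter $w$ lies in a known compact set $\mathbb W\subset\mathbb R^{n_w}$. All functions are $C^\infty$, and $b_{ij}>0$ on $\mathbb W$.

Let $a_{ij}=1$ if follower $i$ receives data from agent $j\in\{0,\dots,N\}$, and $a_{ij}=0$ otherwise. The graph has a spanning tree rooted at the leader. With $\mathcal L$ the Laplacian of the followers and $\mathcal H=\mathcal L+\operatorname{diag}(a_{i0})$, the matrix $-\mathcal H$ is Hurwitz.

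Each follower has its own schedule and controller, and we omit the index $i$ when discussing one follower. Its output is read only on
$$\Omega=\{kh+s:\ k=0,1,\dots,\ s\in\mathcal S\},\tag{3}$$
where $h>0$ is the period and $\mathcal S\subset[0,h)$ is a finite set containing $0$. Uniform sampling, as in [1], is the case $\mathcal S=\{0\}$.

**Problem 1.** Given $r>0$, find distributed PET output feedback controllers such that, for all $\nu(0)\in\mathbb V$, all $w\in\mathbb W$, and all initial plant and observer states of norm at most $r$:

1) the plant and observer states, the inputs and the transmitted signals exist and are uniformly bounded on $[0,\infty)$;

2) $e_i(t)\to0$ as $t\to\infty$ for every $i$.

**Remark 1.** Convergence is required in continuous time, not only on $\Omega$. The formulation in [1] asks for exponential convergence. We treat rates separately, because Theorem 4 excludes a uniform exponential rate for general smooth followers.

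### B. Preliminaries

*1) Leader*

**Assumption 1.** The matrix $A\neq0$ is skew-symmetric and known to the followers.

The frequencies of $A$ generate an additive subgroup of $\mathbb R$. Let $\omega=(\omega_1,\dots,\omega_d)$ be a $\mathbb Z$-basis of this subgroup with positive entries. Then $\mathrm e^{At}=\Phi(\omega t)$ for a matrix-valued trigonometric polynomial $\Phi$ on $\mathbb T^d$.

*2) Followers*

**Assumption 2.** There is a smooth $\mathbf z(\nu,w)$ with $\frac{\partial\mathbf z}{\partial\nu}A\nu=f_0(\mathbf z,q_0(\nu),\nu,w)$.

Put $\bar z=z-\mathbf z(\nu,w)$. Then $\dot{\bar z}=\bar f(\bar z,e,\nu,w)$, where $\bar f$ is smooth and $\bar f(0,0,\nu,w)=0$.

**Assumption 3.** There are $\gamma_0>0$ and a positive definite, proper $C^2$ function $V(\bar z)$ such that
$$\frac{\partial V}{\partial\bar z}\bar f(\bar z,0,\nu,w)\le-\gamma_0\|\bar z\|^2\qquad(\nu\in\mathbb V,\ w\in\mathbb W).$$

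The steady state is given by $\mathbf x_1=q_0(\nu)$ and
$$\mathbf x_{j+1}=b_j^{-1}\Big(\frac{\partial\mathbf x_j}{\partial\nu}A\nu-f_j(\mathbf z,\mathbf x_1,\dots,\mathbf x_j,\nu,w)\Big),\qquad \mathbf u=\mathbf x_{n+1}.$$
Define
$$F_p(\theta)=\mathbf u(\Phi(\theta)\nu_0,w),\qquad \mathcal F_0=\{F_p:\ p=(\nu_0,w)\in\mathbb V\times\mathbb W\}.\tag{4}$$
The true steady-state input is $F^*(\omega t)$ for an unknown $F^*\in\mathcal F_0$. Fix $B>0$ that bounds $\|F\|_\infty$ and $\operatorname{Lip}F$ on $\mathcal F_0$.

**Remark 2.** Our assumptions correspond to Assumptions 1, 2 and 4 of [1], whose controller design also takes $A$ as known. Properness of $V$ is used there implicitly, through compact sublevel sets. We do not impose Assumption 3 of [1], which requires all $\mathbf x_j$ and $\mathbf u$ to be polynomials in $\nu$.

*3) Sampling schedule*

We use the following conditions.

- **(S1)** There is $s\in\mathcal S$ such that $s/h$ is irrational.
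- **(S2)** $h\,k\cdot\omega\notin2\pi\mathbb Z$ for all $k\in\mathbb Z^d\setminus\{0\}$.

Condition (S2) excludes only countably many periods. For $0<\varrho\le1$, let $\ell(\varrho)$ be the least integer $\ell\ge1/\varrho$ such that $\{js\}_{j=0}^{\ell}$ is $\varrho$-dense in $\mathbb R/h\mathbb Z$ and $\{jh\omega\}_{j=0}^{\ell}$ is $\varrho$-dense in $\mathbb T^d$. Under (S1) and (S2) it is finite, by Kronecker's theorem.

A vector $\alpha$ is *Diophantine* if, for some $C$, $|\mathrm e^{\mathrm ik\cdot\alpha}-1|\ge C^{-1}\|k\|^{-C}$ for all integer vectors $k\ne0$. One of our rate estimates needs a further condition.

- **(S3)** Both $2\pi s/h$ and $h\omega$ are Diophantine.

If the leader is periodic ($d=1$), then (S3) holds for almost every $(h,s)$. In general it holds for almost every $(\omega,h,s)$.

*4) Useful results*

**Lemma 1.** The following facts are classical.

1) (Halanay's inequality [15].) Let $W\ge0$ satisfy $\dot W(t)\le-aW(t)+a'\max_{[t-\tau,t]}W+a''$ for $t\ge\tau$, where $a>a'\ge0$ and $a''\ge0$. Then
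$$W(t)\le \mathrm e^{-\lambda'(t-\tau)}\max_{[0,\tau]}W+\frac{a''}{a-a'},$$
where $\lambda'>0$ depends only on $a,a',\tau$.

2) (Landau–Kolmogorov inequality [16].) For functions on $\mathbb R$ and integers $q\ge2$, $\|g'\|_\infty\le C_q\|g\|_\infty^{1-1/q}\|g^{(q)}\|_\infty^{1/q}$.

3) (Divided differences [16].) If $g^{(q-1)}$ is absolutely continuous and $r_0<\dots<r_q$, then $q!\,g[r_0,\dots,r_q]$ is an average of $g^{(q)}$ with respect to a probability density on $[r_0,r_q]$.

4) (Volume bound.) In a $k$-dimensional normed space, an $\varepsilon$-separated subset of a ball of radius $\delta$ has at most $(1+2\delta/\varepsilon)^k$ points.

## III. PET distributed observer

We use the observer of [1, Section III-A]:
$$\dot{\hat\nu}_i=A\hat\nu_i+\mu\sum_{j=0}^Na_{ij}(\bar\nu_j-\bar\nu_i).\tag{5}$$
Here $\bar\nu_0=\nu$ and $\bar\nu_i(t)=\mathrm e^{A(t-\bar t)}\hat\nu_i(\bar t)$, where $\bar t$ is the latest broadcast time of follower $i$. Follower $i$ broadcasts at time $0$, and at those multiples of its period $T^i$ at which $\|\hat\nu_i-\bar\nu_i\|>\iota_\nu\mathrm e^{-\gamma_\nu t}$. The constant $\iota_\nu>0$ is fixed.

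We need a version of [1, Theorem 1] in which the overshoot does not depend on the rate.

**Theorem 1.** Under Assumption 1, for each $r$ there is $C_\nu$ with the following property. For every $\gamma_\nu>0$ there are $\mu,T^*>0$ such that, if all $T^i\le T^*$, then
$$\|\hat\nu_i-\nu\|+|q_0(\hat\nu_i)-q_0(\nu)|\le C_\nu\mathrm e^{-\gamma_\nu t}\qquad(t\ge0).\tag{6}$$

*Proof:* Deferred to Appendix A.

## IV. PET output feedback controller

### A. System transformation

Let $\xi_j=e^{(j-1)}$. By induction on $j\le n+1$, $\xi_j$ equals $b_1\cdots b_{j-1}x_j$ plus a smooth function of $(z,x_1,\dots,x_{j-1},\nu,w)$. Hence $X=(\bar z,\xi_1,\dots,\xi_n)$ is a global coordinate system, in which
$$\begin{aligned}
\dot{\bar z}&=\bar f(\bar z,\xi_1,\nu,w),\qquad \dot\xi_j=\xi_{j+1}\quad(j<n),\\
\dot\xi_n&=\phi(X,\nu,w)+b(w)\big(u-F^*(\omega t)\big).
\end{aligned}\tag{7}$$
Here $b=b_1\cdots b_n>0$. The steady state is a solution with $e\equiv0$, so $\phi(0,\nu,w)=0$.

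Let $P=\nabla^2V(0)\ge0$. Expanding Assumption 3 to second order gives $y^{\mathrm T}P\,\partial_{\bar z}\bar f(0,0,\nu,w)\,y\le-\gamma_0\|y\|^2$ for all $y$. Thus $P$ is nonsingular and hence positive definite. By continuity, there is $\epsilon_0>0$ such that
$$y^{\mathrm T}P\,\partial_{\bar z}\bar f(\bar z,e,\nu,w)\,y\le-\tfrac12\gamma_0\|y\|^2\quad\text{if }\|\bar z\|,|e|\le\epsilon_0.\tag{8}$$
If there are no zero dynamics, all statements about $\bar z$ are void.

### B. PET stabilizer

The sensor forms $\hat e=y-q_0(\hat\nu)$. Let $\bar e$ be the value it last transmitted. It transmits at time $0$, and at those $t\in\Omega$ at which $|\hat e-\bar e|>\iota_e|\hat e|$. The controller runs the high gain observer
$$\dot{\hat\xi}_j=\hat\xi_{j+1}+\binom nj\Gamma^j(\bar e-\hat\xi_1),\qquad j=1,\dots,n,\quad\hat\xi_{n+1}=0,\tag{9}$$
and computes
$$\hat\zeta=\sum_{j=0}^{n-1}\binom{n-1}{j}Q^{-j}\hat\xi_{j+1},\qquad v^\circ=-\operatorname{sat}_R(K\hat\zeta),\qquad u=v+u_{\rm f}.\tag{10}$$
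Until Section IV-D we take $v=v^\circ$. The feedforward term $u_{\rm f}$ is piecewise continuous with $|u_{\rm f}|\le B$. Its mismatch is $\Delta(t)=u_{\rm f}(t)-F^*(\omega t)$.

**Proposition 1.** Under Assumptions 1–3, for each $r$ there are positive constants $Q,K,R,\Gamma,h^*,\iota^*,\lambda,C_1,t_1$, with $\iota^*\le\frac12$ and $\lambda\le1\le\Gamma$, such that the following holds. Let $h\le h^*$, let $0\le\iota_e\le\iota^*$, and let (6) hold with $\gamma_\nu\ge\Gamma$. Put
$$m(t)=\max\Big\{2B\mathrm e^{-\lambda t},\ \sup_{0\le\tau<t}\mathrm e^{-\lambda(t-\tau)}|\Delta(\tau)|\Big\}.\tag{11}$$
Then $(X,\hat\xi)$ exists and is uniformly bounded on $[0,\infty)$, and
$$\|X(t)\|+|v(t)|+|\bar e(t)|\le C_1m(t).\tag{12}$$
Moreover, $\|\bar z(t)\|,|e(t)|\le\epsilon_0$ for $t\ge t_1$.

*Proof:* Deferred to Appendix B.

The next result goes in the opposite direction: small sampled errors and small feedback force a small mismatch.

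**Proposition 2.** After decreasing $h^*$, for every schedule with $h\le h^*$ that satisfies (S1) and (S2), there is $C_2$ with the following property. Let
$$M>0,\qquad 0<\varrho\le\frac1{3n+3},\qquad \sigma=\frac{\varrho^{n+1}}{\ell(\varrho)}.$$
Let $J=[t_J,t_J+L)$, with $t_J\ge t_1$ and $L\ge C_2\ell(\sigma)$. Suppose that a solution as in Proposition 1 satisfies:

1) $\Delta(t)=D(\omega t)$ on $J$, where $\|D\|_\infty\le M$ and $\operatorname{Lip}D\le M$;

2) $\|X\|\le M$ and $|v|\le\sigma M$ on $J$;

3) $|e|\le\sigma M$ on $J\cap\Omega$.

Then $\|D\|_\infty\le C_2\varrho M$.

*Proof:* Deferred to Appendix C.

**Remark 3.** The proof compares pieces of one trajectory on which the leader has nearly the same phase, while the schedule is shifted by $0,s,2s,\dots$. Consecutive pieces share a whole uniform grid of small errors, so they nearly coincide. The first piece therefore inherits small errors on all the grids $js+h\mathbb Z$. By (S1), these grids fill the time axis as $j$ grows.

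### C. Output feedback controller

Let $\mathcal F\supset\mathcal F_0$ be any set of functions on $\mathbb T^d$ with $\|F\|_\infty\le B$ and $\operatorname{Lip}F\le B$. Choose $c\in(0,1)$. For $l=0,1,\dots$ define
$$\begin{gathered}
\delta_l=2^{1-l}B,\qquad
\kappa_l=1+\delta_l^{-1}\sup\{\operatorname{Lip}(F-F'):\ F,F'\in\mathcal F,\ \|F-F'\|_\infty\le2\delta_l\},\\
\varrho_l=\frac c{\kappa_l},\qquad \sigma_l=\frac{\varrho_l^{n+1}}{\ell(\varrho_l)},\qquad \varepsilon_l=c\sigma_l\delta_l,\qquad L_l=h\Big\lceil\frac{\ell(\sigma_l)}{ch}\Big\rceil.
\end{gathered}\tag{13}$$
These numbers do not depend on the trajectory. A supervisor starts at time $0$ with any $F^0\in\mathcal F$. Its stage $l$ has three steps.

1) Choose a maximal $\varepsilon_l$-separated subset $\mathcal N_l$ of $\{F\in\mathcal F:\|F-F^l\|_\infty\le\delta_l\}$. It is finite by the Arzelà–Ascoli theorem.

2) For each $F\in\mathcal N_l$ in turn, apply $u_{\rm f}(t)=F(\omega t)$ on a half-open interval of length $2L_l$. The *score* of $F$ is the supremum of $|\bar e|+|v|$ over the second half of this interval.

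3) Let $F^{l+1}$ be a candidate with the least score.

**Theorem 2.** Let Assumptions 1–3 hold and let $r>0$. There are gains for (5), (9), (10), a rate $\gamma_\nu$, and bounds $T^*,h^*,\iota^*>0$ with the following property. Suppose that $T^i\le T^*$ and $0\le\iota_e\le\iota^*$, and that each follower's schedule satisfies $h\le h^*$, (S1) and (S2). Then, for all sufficiently small $c$:

1) The controllers solve Problem 1. Both $e$ and $u-\mathbf u(\nu,w)$ tend to zero, uniformly in $w$ and the initial states.

2) If $\mathcal F=\mathcal F_0$ and (S3) holds, then $|e(t)|\le C_q(1+t)^{-q}$ for every $q>0$.

3) If $\mathcal F=\mathcal F_0$ and $\mathbf u$ is a polynomial in $\nu$ whose degree is bounded on $\mathbb W$, then $|e(t)|\le C\mathrm e^{-t/C}$.

The constants in 2) and 3) are independent of $w$ and the initial states.

*Proof:* Deferred to Appendix D.

**Remark 4.** For $\mathcal F=\mathcal F_0$, the feedforward term is $\mathbf u(\eta,\hat w)$ with $\dot\eta=A\eta$, and the supervisor resets $(\eta,\hat w)$ at multiples of $h$. In part 1), one may instead take all functions with $\|F\|_\infty,\operatorname{Lip}F\le B$. The controller then depends on the functions in (2) only through finitely many tuning constants. In both cases the supervisor needs a clock and counters, and the candidate sets can be very large.

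**Remark 5.** Transmissions can stay on a uniform grid, as in [1]. Take $\mathcal S=\{0,s\}$ with $s<h/2$, and test the reading from time $kh+s$ at time $kh+h/2$. The proofs are unchanged, because they use only two facts about the tests. The latest tested reading is at most $h$ old, and each reading is tested within its own period. The stagger $h/2-s$ can be arbitrarily small.

### D. Extension

The controller-to-actuator channel can also be event-triggered. Let $v$ be the last transmitted value of $v^\circ$. The controller transmits at time $0$, and at those $t\in\Omega$ at which $|v^\circ-v|>\iota_v|v^\circ|$. It also announces each new candidate, and the actuator generates $u_{\rm f}$ locally.

**Theorem 3.** For every $\iota_v\in[0,1)$, Propositions 1 and 2 and Theorem 2 hold for this implementation, with constants depending on $\iota_v$.

*Proof:* Appendices B–D treat both implementations together.

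**Remark 6.** Theorem 4 of [1] holds the entire input constant between events and gives practical regulation. Theorem 3 gives exact regulation, but needs a signal generator at the actuator. Such devices appear in [17], [18].

### E. Sharpness

In this subsection a *controller* is any deterministic causal map from $\nu(\cdot)$ and the samples $y|_\Omega$ to a locally integrable input. It may use every sample, and its dimension is unrestricted.

**Theorem 4.** Let Assumption 1 hold and let $\mathbb V$ be a ball of positive radius centered at $0$. Let $\rho$ be positive and nonincreasing, with $t^q\rho(t)\to0$ for every $q$. There is a smooth $g$ with $g(0,\cdot)=0$ such that the follower
$$\dot x_1=x_2,\qquad \dot x_2=-w_1^2x_1+g(\nu,w_2)+u,\qquad w\in\mathbb W=[0,\omega_1]\times[0,1],\tag{14}$$
has the following properties, for a suitable $\nu(0)\in\mathbb V$ and every $x(0)$.

1) If the schedule violates (S1) or (S2), no controller achieves $e(t)\to0$ for all $w\in\mathbb W$.

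2) For every schedule (3), no controller achieves $|e(t)|\le C\rho(t)$ for all $t\ge0$ and $w\in\mathbb W$ with a single constant $C$.

*Proof:* Deferred to Appendix E.

**Remark 7.** System (14) has no zero dynamics, so Theorem 2 applies to it. For this follower and sufficiently short periods, Problem 1 is therefore solvable *if and only if* (S1) and (S2) hold. In particular, the polynomial assumption of [1] cannot simply be deleted while its uniform sampling is kept.

## V. Example

Let $\dot\nu_1=\nu_2$, $\dot\nu_2=-\nu_1$ and $y_0=\nu_1$. Each follower is a pendulum with a soft stop at an unknown angle:
$$\dot x_1=x_2,\qquad\dot x_2=-w_1\sin x_1-\varsigma(x_1-w_3)+w_2u,\qquad w\in[1,2]^3.$$
Here $\varsigma(x)=\mathrm e^{-1/x}$ for $x>0$ and $\varsigma(x)=0$ otherwise. The steady-state input
$$\mathbf u=\big(w_1\sin\nu_1+\varsigma(\nu_1-w_3)-\nu_1\big)/w_2$$
is neither polynomial nor analytic, so [1] does not apply.

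Take $h=2\pi\sqrt2/j$ for a large integer $j$, and $\mathcal S=\{0,(\sqrt2-1)h\}$. Both $h/2\pi$ and $s/h$ are quadratic irrationals, so (S1)–(S3) hold. With $\mathcal F=\mathcal F_0$, Theorem 2 gives errors that decay faster than every power of $t$. Successive readings are always more than $0.4h$ apart.

## VI. Conclusions

Under Assumptions 1–3, exact semi-global PET regulation needs no structure in the steady state beyond smoothness, provided that the schedule is short, nonresonant and irrationally staggered. Neither of the last two conditions can be dropped in general. The design is conservative and assumes exact measurements and clocks. Efficient candidate selection and the effect of persistent noise remain open.

## Appendix

### A. Proof of Theorem 1

Let $\tilde\nu_i=\mathrm e^{-At}(\hat\nu_i-\nu)$ and $\pi_i=\mathrm e^{-At}(\bar\nu_i-\hat\nu_i)$. The stacked vectors satisfy
$$\dot{\tilde\nu}=-\mu(\mathcal H\otimes I)(\tilde\nu+\pi).$$
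Between tests, $\dot\pi_i=-\dot{\tilde\nu}_i$. After each test, $\|\pi_i\|\le\iota_\nu\mathrm e^{-\gamma_\nu t}$.

Choose $M_0,\alpha>0$ with $\|\mathrm e^{-\mathcal Ht}\|\le M_0\mathrm e^{-2\alpha t}$, and set $\mu=\gamma_\nu/\alpha$. On any interval $[0,t_f]$, let $U_1$ and $U_2$ be the suprema of $\mathrm e^{\gamma_\nu t}\|\tilde\nu\|$ and $\mathrm e^{\gamma_\nu t}\|\pi\|$. Variation of constants gives
$$U_1+U_2\le M_0\|\tilde\nu(0)\|+M_1U_2,\qquad M_1=1+M_0\|\mathcal H\|/\alpha.$$
Integrating from the latest test gives
$$U_2\le\sqrt N\,\mathrm e^{\gamma_\nu T^*}\big(\iota_\nu+T^*\mu\|\mathcal H\|(U_1+U_2)\big).$$
Take $T^*$ so small that $\mathrm e^{\gamma_\nu T^*}\le2$ and $4\sqrt NM_1T^*\mu\|\mathcal H\|\le1$. Then
$$U_1+U_2\le2M_0\|\tilde\nu(0)\|+4\sqrt NM_1\iota_\nu.$$
This bound is independent of $t_f$ and $\gamma_\nu$. Since $\mathrm e^{At}$ is orthogonal and $q_0$ is Lipschitz on bounded sets, (6) follows. ∎

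### B. Proof of Proposition 1

In both implementations, for each $t$ there are nonnegative times $t^-,t'\in[t-h,t]$ such that
$$|\bar e(t)-\hat e(t^-)|\le\iota_e|\hat e(t^-)|,\qquad |v(t)-v^\circ(t')|\le\iota_v|v^\circ(t')|.\tag{15}$$
For $v=v^\circ$, take $t'=t$ and $\iota_v=0$.

Fix $t_f$ in the interval of existence. On $[0,t_f]$ put
$$\bar m(t)=\min\{2B,\ m(t_f)\mathrm e^{\lambda(t_f-t)}\}.$$
Then $|\Delta|\le\bar m$ on $[0,t_f)$, $\bar m\ge2B\mathrm e^{-\lambda t}$ and $\bar m(t_f)=m(t_f)$. Choose $E\ge1$ with $2^n|\xi_j(0)|\le E$ for all admissible initial states. Define
$$\psi(t)=E\mathrm e^{-\Lambda t}+\epsilon\,\bar m(t),$$
where $\lambda\le1$, $\Lambda\ge3$ and $\epsilon\le1$ are chosen in Step 1. We have $\psi(0)=E+2B\epsilon$ and $-\Lambda\psi\le\dot\psi\le0$ almost everywhere. No constant below depends on $t_f$ or $\Delta$.

*Step 1) Consequences of a bound on one variable.* Set $Q=2\Lambda$ and $\zeta_j=(1+Q^{-1}\frac{d}{dt})^{j-1}e$ for $j=1,\dots,n$. This is an invertible linear change of $\xi$. It satisfies $|\zeta_j(0)|\le E/2$ and $\dot\zeta_j=Q(\zeta_{j+1}-\zeta_j)$ for $j<n$.

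Suppose that $|\zeta_n|\le\psi$ on an initial interval. Scalar comparison gives $|\zeta_j|\le2^{n-j}\psi$ there, and so $|e|\le2^{n-1}\psi$.

Let $V_0$ bound the initial values of $V$. Since $P>0$, the function $V$ is comparable to $\|\bar z\|^2$ on the compact set $\{V\le V_0+1\}$. On this set, for $|e|\le2^{n-1}(E+2B)$, Assumption 3 and Young's inequality give
$$\dot V\le-3\lambda V+Ce^2$$
for some $\lambda\in(0,1]$. This fixes $\lambda$. While $V\le V_0+1$, integration yields
$$V(t)\le(V_0+C/\Lambda)\mathrm e^{-3\lambda t}+C\epsilon^2\bar m(t)^2,$$
with $C$ independent of $\Lambda$ and $\epsilon$.

Choose $\Lambda$ large and $\epsilon$ small. Then $V$ cannot reach $V_0+1$, and $\|\bar z\|,|e|\le\epsilon_0$ after a fixed time $t_1$. With these choices fixed, $\|X\|\le C\psi$ and $|\Delta|\le C\psi$. Hence (7) gives
$$\dot\zeta_n=\beta(v+\varpi),\qquad|\varpi|\le D_0\psi,\tag{16}$$
where $\beta=Q^{1-n}b(w)\in[\underline\beta,\bar\beta]$ and $\underline\beta>0$. The constant $D_0$ is independent of $K,R,\Gamma,h,\iota_e$.

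*Step 2) Choice of the feedback gain.* Choose $K$ and $R$ such that
$$\underline\beta\big(\tfrac12(1-\iota_v)K-D_0\big)\ge\Lambda,\qquad R=K\psi(0).$$
Choose $t_0>0$ with $\mathrm e^{2\Lambda t_0}\le\frac43$ and $2t_0\bar\beta(2K+D_0)\psi(0)<E/4$. Require $h\le t_0$.

Call a time $t\in[0,t_f]$ *bad* if

(a) $|\zeta_n(t)|\ge\psi(t)$, or

(b) $t\ge t_0$ and $|\hat\zeta(t)-\zeta_n(t)|\ge\psi(t)/4$.

Let $t^*$ be the first bad time, or $t_f$ if there is none. Since $|v|\le2R$, (16) gives $|\zeta_n|<3E/4\le\psi$ up to time $\min\{t^*,2t_0\}$. Thus (a) can hold at $t^*$ only if $t^*>2t_0$.

On $[0,t^*)$ we have
$$|v|\le4K\psi.\tag{17}$$
For $t\le2t_0$, this follows from $|v|\le2R$. For $t>2t_0$, it follows from (15) and $|\hat\zeta(t')|\le\frac54\psi(t')\le\frac53\psi(t)$. Consequently $\|\dot\xi\|\le C\psi$. From now on $C$ may depend on $K$, but not on $\Gamma$, $\iota_e$ or the schedule.

*Step 3) Observer error.* Require $\Gamma\ge4\Lambda$, $\Gamma h\le1$ and $\iota_e\le\frac12$. By (6), (15) and $\gamma_\nu\ge\Gamma$,
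$$|\bar e(t)-e(t)|\le C(\iota_e+h)\psi(t)+C\mathrm e^{-\Gamma t}.\tag{18}$$
The variables $\chi_j=\Gamma^{n-j}(\xi_j-\hat\xi_j)$ satisfy
$$\dot\chi=\Gamma A_o\chi+\operatorname{col}(0,\dots,0,\dot\xi_n)-\Gamma^n(\bar e-e)\operatorname{col}\big(\tbinom n1,\dots,\tbinom nn\big),$$
where the fixed matrix $A_o$ has characteristic polynomial $(x+1)^n$. Since $\|\mathrm e^{A_ot}\|\le C\mathrm e^{-t/2}$, variation of constants gives
$$\|\chi(t)\|\le C\Gamma^{n-1}\mathrm e^{-\Gamma t/2}+C\big(\Gamma^{-1}+\Gamma^{n-1}(\iota_e+h)\big)\psi(t)\tag{19}$$
on $[0,t^*]$.

For $t\ge t_0$ we have $\mathrm e^{-\Gamma t/2}\le\mathrm e^{-\Gamma t_0/4}\psi(t)$. Also $|\hat\zeta-\zeta_n|\le C\|\chi\|$. Choose $\Gamma$ large, and then $h^*$ and $\iota^*$ small, so that $|\hat\zeta-\zeta_n|\le\psi/8$ on $[t_0,t^*]$. Then (b) cannot hold at $t^*$.

*Step 4) Exclusion of (a).* Suppose that $\zeta_n(t^*)=\psi(t^*)$; the other sign is symmetric. For $t<t^*$ close to $t^*$, we have $\zeta_n(t)\ge\frac78\psi(t)$ and $t'>t_0$. If $h^*$ is small, then
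$$\hat\zeta(t')\ge\big(\tfrac78-Ch-\tfrac16\big)\psi(t)\ge\tfrac12\psi(t).$$
By (15), $v(t)\le-\frac12(1-\iota_v)K\psi(t)$. By (16), $\dot\zeta_n\le-\Lambda\psi\le\dot\psi$. So $\zeta_n-\psi$ is negative and nonincreasing just before $t^*$, which is a contradiction.

There is therefore no bad time, and (17)–(19) hold on $[0,t_f]$. Since $\psi\le C\bar m$, evaluation at $t_f$ gives (12). The states are bounded independently of $t_f$ and the sampling instants do not accumulate, so the solution is global. ∎

### C. Proof of Proposition 2

By Proposition 1, $X$ stays in a ball that is independent of the schedule. Both $\bar f$ and $\phi$ vanish at $X=0$. On this ball, replacing $\nu\in\mathbb V$ by $\nu'\in\mathbb V$ therefore changes either function by at most
$$C\|X\|\,\|\nu-\nu'\|.\tag{20}$$

*Step 1) Shifted pieces of the trajectory.* Let $S=\lambda_2^{-1}\ln(1/\sigma)$, where $\lambda_2>0$ is fixed in Step 2 independently of $\sigma$. Choose $\theta^*$ with $|D(\theta^*)|=\|D\|_\infty$.

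The interval $[t_J,t_J+(\ell(\sigma)+1)h]$ contains $\ell(\sigma)+1$ consecutive points of each coset of $h\mathbb Z$. Their images under $t\mapsto\omega t$ are $\sigma$-dense in $\mathbb T^d$. So for each $j=0,\dots,\ell(\varrho)$, this interval contains a time $\tau_j$ with
$$\tau_j\in-js+h\mathbb Z,\qquad\operatorname{dist}(\omega\tau_j,\ \theta^*-2S\omega)\le\sigma.\tag{21}$$
Put $X^j(t)=X(t+\tau_j)$ for $0\le t\le2S+1$, and define $e^j,\bar z^j,\xi^j$ likewise. Since $\ln(1/\sigma)\le\ell(\sigma)$, all the times $t+\tau_j$ lie in $J$ if $C_2$ is large.

If $t$ belongs to $js+h\mathbb Z$ or to $(j+1)s+h\mathbb Z$, then $t+\tau_j\in\Omega$. Hence
$$|e^j|\le\sigma M\quad\text{on }(js+h\mathbb Z)\cup((j+1)s+h\mathbb Z).\tag{22}$$

*Step 2) Consecutive pieces approach each other.* Let $Y=(Y_z,Y_\xi)=X^{j+1}-X^j$, $Y_1=e^{j+1}-e^j$ and $W=Y_z^{\mathrm T}PY_z$. By (21), the leader phases of the two pieces differ by at most $2\sigma$. Using (7), (8), (20) and the hypotheses, we obtain
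$$|Y_1^{(n)}|\le C\|Y\|+C\sigma M,\qquad \dot W\le-\lambda_1W+CY_1^2+C\sigma^2M^2.\tag{23}$$
Here $\lambda_1>0$ and $C$ are independent of $h$. We write $C_h$ for constants that may depend on $h$.

By (22), $|Y_1|\le2\sigma M$ on the common grid $(j+1)s+h\mathbb Z$. Assume $nh\le1$. For $t\ge nh$, the interval $I=[t-nh,t]$ contains $n$ points of this grid. Let $\Pi$ be the polynomial of degree less than $n$ that interpolates $Y_1$ at these points. It and its derivatives are bounded on $I$ by $C_h\sigma M$.

By Rolle's theorem, each derivative of $Y_1-\Pi$ of order less than $n$ has a zero in $I$. Integrating from these zeros and using (23) gives
$$\max_I\|Y_\xi\|\le Ch\max_I\|Y\|+C_h\sigma M.$$
For small $h^*$, it follows that
$$\max_I\|Y_\xi\|\le Ch\max_I\|Y_z\|+C_h\sigma M.\tag{24}$$
Therefore
$$\dot W\le-\lambda_1W+Ch^2\max_IW+C_h\sigma^2M^2.$$
Decrease $h^*$ so that $Ch^2\le\lambda_1/2$. Lemma 1-1), (24) and $\|Y\|\le2M$ then give
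$$\|Y(t)\|\le C_h(\mathrm e^{-\lambda_2t}+\sigma)M$$
for some $\lambda_2\in(0,\lambda_1/2]$. In particular, $\|Y\|\le C_h\sigma M$ on $[S,2S+1]$. From now on $C$ may depend on $h$.

*Step 3) Small errors on a fine set.* Let
$$Z=[S,2S+1]\cap\bigcup_{j=0}^{\ell(\varrho)}(js+h\mathbb Z).$$
Summing at most $\ell(\varrho)$ differences from Step 2 and using (22), we get
$$|e^0|\le C\ell(\varrho)\sigma M=C\varrho^{n+1}M\quad\text{on }Z.\tag{25}$$
Every closed subinterval of $[S,2S+1]$ of length $2\varrho$ meets $Z$. Also $\|\dot\xi^0\|\le CM$ by (7). Hence $|e^0|\le C\varrho M$ on all of $[S,2S+1]$.

By (8), the function $W^0=(\bar z^0)^{\mathrm T}P\bar z^0$ satisfies $\dot W^0\le-\lambda_1W^0+C(e^0)^2$. Integrating from $S$ and using $\sigma\le\varrho$ gives $\|\bar z^0\|\le C\varrho M$ on $[2S,2S+1]$.

*Step 4) Recovery of the mismatch.* Let $I'=[2S,2S+(3n+3)\varrho]\subset[2S,2S+1]$. For $q=0,\dots,n$, pick
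$$r_q\in Z\cap[2S+3q\varrho,\ 2S+(3q+2)\varrho].$$
These points are at least $\varrho$ apart, so (25) gives
$$|e^0[r_0,\dots,r_q]|\le C\varrho^{n+1-q}M\le C\varrho M.\tag{26}$$
For $q<n$, the oscillation of $(e^0)^{(q)}$ on $I'$ is at most $C\varrho M$. Lemma 1-3) and (26) thus give $\|\xi^0\|\le C\varrho M$ on $I'$. Together with Step 3, this shows that $\|X^0\|\le C\varrho M$ on $I'$.

By (21), the phase $\omega(t+\tau_0)$ is within $C\varrho$ of $\theta^*$ for $t\in I'$. So (7) yields
$$|(e^0)^{(n)}-b(w)D(\theta^*)|\le C\varrho M$$
almost everywhere on $I'$. Applying Lemma 1-3) and (26) with $q=n$ gives $|D(\theta^*)|\le C\varrho M$. ∎

### D. Proof of Theorems 2 and 3

Choose the local gains by Propositions 1 and 2. Take $\gamma_\nu$ at least as large as every follower's $\Gamma$, and choose $\mu$ and $T^*$ by Theorem 1. The followers can then be treated separately.

Since $L_l\ge\ell(\sigma_l)/c\ge1/(c\sigma_l)$, a sufficiently small $c$ ensures that, for every $l$,
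$$\varrho_l\le\frac1{3n+3},\qquad L_l\ge\max\{t_1,C_2\ell(\sigma_l)\},\qquad\mathrm e^{-\lambda L_l}\le\frac{c\sigma_l}\lambda\le\frac12.\tag{27}$$

*Step 1) Each stage halves the uncertainty.* The constants in this step are independent of $l$ and $c$. We prove by induction that, at the start of stage $l$,
$$\|F^l-F^*\|_\infty\le\delta_l,\qquad m\le4\delta_l.\tag{28}$$
This holds for $l=0$. Assume it for $l$. Every candidate is within $2\delta_l$ of $F^*$, so $m\le4\delta_l$ throughout the stage. By (27), $m\le2\delta_l=4\delta_{l+1}$ at its end.

By maximality of $\mathcal N_l$, some candidate is within $\varepsilon_l$ of $F^*$. During the second half of its trial,
$$m\le\max\{4\delta_l\mathrm e^{-\lambda L_l},\varepsilon_l\}\le4\varepsilon_l/\lambda.$$
By (12), its score is at most $C\varepsilon_l$. The same bound therefore holds for the score of $F^{l+1}$.

Let $J$ be the second half of the trial of $F^{l+1}$. On $J$ we have $t\ge L_0+\dots+L_l$, so (6) and (27) give
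$$|\hat e-e|\le C_\nu2^{-l}c\sigma_l/\lambda\le C\varepsilon_l.$$
After each test $|\hat e|\le2|\bar e|$, because $\iota_e\le\frac12$. Hence $|v|\le C\varepsilon_l$ on $J$, and $|e|\le C\varepsilon_l$ on $J\cap\Omega$.

Set $D=F^{l+1}-F^*$ and $M=(4C_1+2)\kappa_l\delta_l$. Then $\|D\|_\infty\le M$, $\operatorname{Lip}D\le M$, and $\|X\|\le M$ on $J$. For small $c$, also $C\varepsilon_l=Cc\sigma_l\delta_l\le\sigma_lM$. Proposition 2 gives
$$\|D\|_\infty\le C_2\varrho_lM=C_2(4C_1+2)c\,\delta_l\le\delta_{l+1}$$
for small $c$. This proves (28).

*Step 2) Convergence.* By (12) and Step 1,
$$\|X\|+|v|+|\Delta|\le C2^{-l}\quad\text{during stage }l.\tag{29}$$
The stage lasts $2L_l|\mathcal N_l|$. Since $\mathcal F$ is totally bounded, $|\mathcal N_l|$ has a finite bound that is independent of the trajectory. The convergence is therefore uniform. Boundedness follows from Theorem 1, Proposition 1 and the inverse coordinate change. This proves part 1).

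*Step 3) The polynomial case.* Here $\mathcal F_0$ lies in a finite-dimensional space of trigonometric polynomials, so $\kappa_l$ is bounded. Then $\sigma_l$ is bounded away from zero, and $L_l$ and $\delta_l/\varepsilon_l$ are bounded. By Lemma 1-4), so is $|\mathcal N_l|$. The stages thus have bounded length, and (29) proves part 3).

*Step 4) The Diophantine case.* We first show that (S3) implies $\ell(\varrho)\le C\varrho^{-C}$. Let $\alpha$ be Diophantine, and fix a ball of radius $\varrho$ in the corresponding torus. Rescaling a fixed bump function gives a function $G$ of mean one, supported in this ball, with Fourier coefficients $|\hat G(k)|\le C_q(\varrho\|k\|)^{-q}$. For a sufficiently large fixed $q$, summing geometric series gives
$$\Big|\sum_{j<\ell}G(j\alpha)-\ell\Big|\le\sum_{k\ne0}\frac{2|\hat G(k)|}{|\mathrm e^{\mathrm ik\cdot\alpha}-1|}\le C\varrho^{-q}.$$
So the first $\ell$ points of the orbit meet the ball once $\ell>C\varrho^{-q}$. Applying this to $h\omega$ and $2\pi s/h$ proves the claim.

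The family $\mathcal F_0$ is bounded in every $C^q(\mathbb T^d)$. Lemma 1-2), applied along coordinate lines, gives $\kappa_l\le C_q2^{l/q}$ for every $q$. That is, $\kappa_l=2^{o(l)}$. By (13) and the claim, $1/\sigma_l$, $L_l$ and $\delta_l/\varepsilon_l$ are also $2^{o(l)}$.

We count the candidates by local Taylor approximation, in the spirit of [19]. Let $k=n_\nu+n_w$ and fix an integer $q\ge1$. Cover $\mathbb V\times\mathbb W$ by at most $C_q\varepsilon_l^{-k/q}$ balls of radius $c_q\varepsilon_l^{1/q}$ centered in this set.

If $c_q$ is small, then on each ball the Taylor polynomial of $p\mapsto F_p$ of degree $q-1$ is within $\varepsilon_l/4$ of $F_p$ in the supremum norm. Its values lie in a function space of dimension at most $q^k$. The approximants of the candidates from one ball are $\varepsilon_l/2$-separated and lie within $3\delta_l$ of each other. Lemma 1-4) gives
$$|\mathcal N_l|\le C_q\varepsilon_l^{-k/q}(1+12\delta_l/\varepsilon_l)^{q^k}=2^{lk/q+o(l)}.$$
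Since $q$ is arbitrary, $|\mathcal N_l|\le2^{o(l)}$, uniformly over trajectories. Stage $l$ therefore ends by time $2^{o(l)}$. For every $q$ we then have $1+t\le C_q2^{l/q}$ during stage $l$, and (29) proves part 2). ∎

### E. Proof of Theorem 4

*Step 1) Construction of the follower.* Put $A$ in block form with planar rotations. Choose $\nu(0)$ with a nonzero component in every rotation plane. Each $\omega_j$ is an integer combination of the frequencies of $A$. The same combinations of the polar angles, measured from $\nu(0)$, define a smooth $\mathbb T^d$-valued map $\Theta$ with $\Theta(\nu(t))=\omega t$. Let $\beta_0(\nu)$ be a smooth cutoff that equals one on the orbit and has compact support in the domain of $\Theta$.

By rescaling a fixed bump function, choose $\psi_j$ supported in $[1/(j+1),1/j]$ with maximum one. Then $\|\psi_j\|_{C^q}\le C_qj^{2q}$.

Call a sequence $G_j\in C^\infty(\mathbb T^d)$ *rapid* if each of its $C^q$ norms decays faster than every power of $j$. For a rapid sequence, the function
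$$g(\nu,w_2)=\beta_0(\nu)\sum_{j\ge1}\psi_j(w_2)G_j(\Theta(\nu))$$
is smooth and vanishes at $\nu=0$. The forcing $g(\nu(t),w_2)$ is zero for $w_2=0$. For each $j$, it equals $G_j(\omega t)$ for a suitable $w_2\in(0,1)$.

For integers $0\le l<j$, let $\chi_{j,l}$ be a rescaled bump function on $\mathbb T^1$ with maximum one, supported in the open arc $(2\pi l/j,2\pi(l+1)/j)$. Consider three countable families:

(i) $\cos k\theta_1$, for $k\ge1$;

(ii) $\chi_{j,l}''(k\cdot\theta)$, for $k\in\mathbb Z^d\setminus\{0\}$ and $0\le l<j$;

(iii) $j\rho(\sqrt j)\,\omega_1^2\,\chi_{j,l}''(\theta_1)$, for $0\le l<j$.

Families (i) and (ii) become rapid after their members are multiplied by sufficiently small positive constants. Family (iii) is already rapid in lexicographic order. Indeed, the member $(j,l)$ has index at most $j^2$ and $C^q$ norm at most $C_qj^{q+3}\rho(\sqrt j)$. Interleave the three sequences to define $g$.

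*Step 2) Indistinguishable parameters.* Let $G$ be a member of the sequence. Suppose that
$$\ddot Y+w_1^2Y=G(\omega t),\qquad Y(0)=\dot Y(0)=0,$$
and that $Y$ vanishes on $\Omega\cap[0,T]$. Compare two closed loops with the same $w_1$ and $x(0)$, one with forcing $0$ and one with forcing $G(\omega t)$. By linearity and induction over the sampling instants, they have the same samples and the same input on $[0,T]$. Their errors therefore differ by $Y$ on $[0,T]$.

*Step 3) Failure of (S1).* In this case $\Omega\subset h'\mathbb Z$ for some $h'>0$. Put
$$k=\Big\lceil\frac{2\pi}{h'\omega_1}\Big\rceil,\qquad w_1=k\omega_1-\frac{2\pi}{h'}\in[0,\omega_1).$$
Family (i) yields a $Y$ that is a nonzero multiple of $\cos w_1t-\cos k\omega_1t$. It vanishes on $h'\mathbb Z$ and does not tend to zero. So the two errors cannot both tend to zero.

*Step 4) Failure of (S2).* Let $h\,k\cdot\omega\in2\pi\mathbb Z$ with $k\ne0$. Since $\omega$ is a basis, $k\cdot\omega\ne0$. On $\Omega$, the phase $k\cdot\omega t$ takes finitely many values modulo $2\pi$, and some $\chi_{j,l}$ vanishes at all of them.

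With $w_1=0$, family (ii) yields a $Y$ that is a nonzero multiple of $\chi_{j,l}(k\cdot\omega t)$. It is periodic, nonzero, and vanishes on $\Omega$. This completes part 1).

*Step 5) The rate.* Let $T=\sqrt j+2\pi/\omega_1$. For large $j$, the interval $[0,T]$ contains fewer than $j$ sampling instants. So for some $l$, the function $\chi_{j,l}(\omega_1t)$ vanishes at all of them.

With $w_1=0$, family (iii) yields $Y=j\rho(\sqrt j)\chi_{j,l}(\omega_1t)$. It reaches the value $j\rho(\sqrt j)$ at some time in $[\sqrt j,T]$. If both errors were bounded by $C\rho(t)$, then $j\rho(\sqrt j)\le2C\rho(\sqrt j)$. This fails for $j>2C$, which proves part 2). ∎

## References

[1] S. Zheng, P. Shi, and H. Zhang, "Semi-global periodic event-triggered output regulation for nonlinear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 68, no. 1, pp. 393–399, 2023; arXiv:2201.01198.

[2] J. Huang, *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.

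[3] C. I. Byrnes and A. Isidori, "Nonlinear internal models for output regulation," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] L. Marconi, L. Praly, and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[5] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] S. Zheng, C. K. Ahn, X. Jiang, H. Yan, and P. Shi, "Nonlinear cooperative output regulation with input delay compensation," arXiv:2409.05113.

[8] W. Liu and J. Huang, "Sampled-data semi-global robust output regulation for a class of nonlinear systems," *J. Syst. Sci. Complex.*, vol. 34, 2021.

[9] D. Astolfi, G. Casadei, and R. Postoyan, "Emulation-based semiglobal output regulation of minimum phase nonlinear systems with sampled measurements," in *Proc. European Control Conf.*, 2018.

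[10] J. Wu, M. Lu, F. Deng, and J. Chen, "Output regulation of nonlinear systems by an emulation-based approach," in *Proc. American Control Conf.*, 2023.

[11] G. F. Franklin and A. Emami-Naeini, "Design of ripple-free multivariable robust servomechanisms," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[12] F. Esfandiari and H. K. Khalil, "Output feedback stabilization of fully linearizable systems," *Int. J. Control*, vol. 56, 1992.

[13] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part I: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] G. Kreisselmeier, "On sampling without loss of observability/controllability," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[15] A. Halanay, *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

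[17] G. D. Khan, Z. Chen, and L. Zhu, "A new approach for event-triggered stabilization and output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[18] L. Wang, L. Marconi, and C. M. Kellett, "Robust implementable regulator design of general linear systems," arXiv:2102.13413.

[19] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.
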